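# The Price of CP Degeneracy in Tensor Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Wong and He (2020) bounded the error of penalized rank-$R$ tensor regression without assuming that a best rank-$R$ approximation exists. Their bound involves a budget on the CANDECOMP/PARAFAC (CP) parameters, which must grow at an unspecified speed under CP degeneracy. We determine this speed in the worst case. For tensors of any fixed order at least three and dimensions at least $R$, accuracy $\varepsilon$ costs parameters of magnitude $\varepsilon^{-\exp\{\Theta(R^2)\}}$. This yields an oracle inequality with no budget, no $R^D$ term, and leading constant arbitrarily close to one. The squared bias of ridge and LASSO penalties is at most $(\lambda/n)^{\exp\{-\Theta(R^2)\}}$, and we construct models in which the estimator is this slow. An iterated logarithm penalty reduces the bias to the order of the estimation error.

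## 1 Introduction

In tensor linear regression, the coefficient tensor is commonly modeled as a sum of $R$ rank-one terms. Such sums do not form a closed set (de Silva and Lim, 2008), so a least squares fit may fail to exist, in which case the CP parameters of every minimizing sequence diverge. Zhou, Wong and He (2020) restored existence by placing a penalty $\lambda g(\theta)$ on the CP parameters $\theta$. For a true coefficient $\mathbf A_0\in\mathbb R^{p_1\times\cdots\times p_D}$ and sample size $n$, their main result (Theorem 5) is

$$\|\hat{\mathbf A}-\mathbf A_0\|_F^2=O_p\Big(\frac{R^D+R\sum_d p_d}{n}+\delta(G)^2+\frac{\lambda G}{n}\Big).\tag{1}$$

Here $\delta(G)$ is the distance from $\mathbf A_0$ to the tensors representable with $g(\theta)\le G$. Under degeneracy, $\delta(G)$ reaches its limit only as $G\to\infty$. Thus (1) gives neither a rate nor a choice of $\lambda$ until one knows how large $G$ must be.

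This article makes three contributions. First, we show that the worst-case magnitude needed for accuracy $\varepsilon$ is $\varepsilon^{-\exp\{\Theta(R^2)\}}$. The lower bound is the main technical result. Second, we strengthen (1) to an oracle inequality free of $G$, and give a penalty whose bias is negligible. Third, we compute the exact rate of the ridge and LASSO estimators on our examples, which shows that the new bias exponent is sharp up to the constant in $\Theta(R^2)$.

Section 2 gives the background and discusses earlier work. Section 3 states the results. All proofs are in Section S.1.

## 2 Preliminary

### 2.1 Border rank and diverging parameters

Let $D\ge3$. For $\theta=(\beta_{d,r})_{d\le D,\,r\le R}$ with $\beta_{d,r}\in\mathbb R^{p_d}$, write

$$\mathbf A(\theta)=\sum_{r=1}^R\beta_{1,r}\circ\cdots\circ\beta_{D,r},\qquad \mathcal M(\theta)=\sum_{r=1}^R\prod_{d=1}^D\|\beta_{d,r}\|.$$

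We always have $\mathcal M(\theta)\le\|\theta\|^D$. If the factors within each term are rescaled to equal norms, then also $\|\theta\|^2\le DR\,\mathcal M(\theta)^{2/D}$.

Let $\mathcal V_R$ be the closure of $\{\mathbf A(\theta)\}$, that is, the tensors of border rank at most $R$. For $\mathbf A\in\mathcal V_R$, define

$$\mathcal M_R(\mathbf A,\varepsilon)=\inf\{\mathcal M(\theta):\|\mathbf A(\theta)-\mathbf A\|_F\le\varepsilon\}.$$

Hackbusch (2022) studied how slowly this quantity can diverge when $R=2$. The preprint *Precision complexity of algebraic computation* (2026), which we have consulted only in part, studies such exponents and their effect on weight decay. The link between divergence and penalization is therefore not new here.

A closely related algebraic quantity is the order of a border rank decomposition. For complex third-order tensors, Lehmkuhl and Lickteig (1989) bounded it by $3^{(p_1+p_2+p_3-3)R}$. Ganesh, Koiran and Oliveira (2026) record this as the best general bound, and obtain polynomial bounds for special families. We know of no earlier lower bound of size $\exp(cR^2)$ for either quantity.

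### 2.2 Penalized tensor linear regression

We observe $y_i=\langle\mathbf A_0,\mathbf X_i\rangle+\zeta_i$ for $i=1,\dots,n$, where $\mathbf A_0$ is arbitrary. For a penalty $g\ge0$ and $\lambda>0$, let

$$\hat\theta\in\arg\min_\theta\sum_{i=1}^n\{y_i-\langle\mathbf A(\theta),\mathbf X_i\rangle\}^2+\lambda g(\theta),\qquad\hat{\mathbf A}=\mathbf A(\hat\theta).\tag{2}$$

A minimizer exists if $g$ is continuous and tends to infinity with $\|\theta\|$.

We call a continuous $g$ a *power penalty* if $\|\theta\|^a\le g(\theta)\le L\|\theta\|^a$ for some $L$ and some $a\in(0,2]$. Ridge has $a=2$. The LASSO and the group LASSO have $a=1$.

## 3 Theory and solution

### 3.1 Existence of severe degeneracy

For the standard tensor of rank three and border rank two, a difference quotient gives $\mathcal M_2(\mathbf A,\varepsilon)=O(1/\varepsilon)$. Larger ranks allow much faster divergence.

**Theorem 1.** *There are absolute constants $c,R_0>0$ with the following property. If $R\ge R_0$ and $p_1,p_2,p_3\ge R$, then there are $\mathbf T\in\mathcal V_R$ with $\|\mathbf T\|_F=1$ and an integer $K\ge\exp(cR^2)$ such that*

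$$\mathcal M_R(\mathbf T,\varepsilon)\asymp\varepsilon^{-K}\qquad(\varepsilon\to0).$$

*The constants in $\asymp$ may depend on $\mathbf T$.*

The proof forces every rank-$R$ approximation of $\mathbf T$ to square a small number repeatedly. Spending a fixed number of rank-one terms on each squaring would give only $K=\exp\{O(R)\}$. We instead perform $q^2$ successive squarings inside three matrix products, at a cost of $O(q)$ terms.

The construction borrows several ideas. Encoding equations by linear dependencies is familiar from Mnëv (1988), and encoding them by tensor rank from Shitov (2016). Tangent vectors at linearly dependent rank-one points appear in Buczyńska and Buczyński (2015). Using convexity to isolate many scalar products inside a matrix product goes back to Strassen (1987). Pierre's (1992) bound $\exp\{\Theta(q^2/\log q)\}$ for the rational index of context-free generators suggested that a nearly quadratic exponent was possible.

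### 3.2 Characterization of the worst case

The converse follows from effective real algebraic geometry, and is a metric analogue of the Lehmkuhl–Lickteig bound. For a sufficiently large absolute constant $C_0$, put

$$\Lambda=D^{\,C_0R\sum_d\min(p_d,R)}.$$

**Theorem 2.** *For every $\mathbf A\in\mathcal V_R$ and $\varepsilon>0$, there is $\theta$ such that*

$$\|\mathbf A(\theta)-\mathbf A\|_F\le\varepsilon\|\mathbf A\|_F,\qquad\|\theta\|\le\|\mathbf A\|_F^{1/D}(2/\varepsilon)^\Lambda.$$

For fixed $D$ we have $\log\Lambda=O(R^2)$, whatever the dimensions. Hence the largest divergence exponent in the setting of Theorem 1 is $\exp\{\Theta(R^2)\}$.

### 3.3 Strategy to remove the budget

We use the design and error conditions of Zhou, Wong and He (2020), making explicit the independence used in their proof.

**Assumption 1.** The vectors $\mathrm{vec}(\mathbf X_i)$ are i.i.d. Their second moment matrix $\Sigma$ has eigenvalues in $[S_{\min},S_{\max}]\subset(0,\infty)$, and $\Sigma^{-1/2}\mathrm{vec}(\mathbf X_i)$ has sub-Gaussian norm at most $\kappa$.

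**Assumption 2.** The errors $\zeta_i$ are i.i.d., centered, independent of the design, and have sub-Gaussian norm at most $\sigma$.

Write $\|\mathbf A\|_\Sigma=\|\Sigma^{1/2}\mathrm{vec}(\mathbf A)\|$, and set

$$\omega=R\sum_dp_d\,\log D,\qquad \delta_R=\min_{\mathbf A\in\mathcal V_R}\|\mathbf A-\mathbf A_0\|_\Sigma,\qquad \mathcal E=\|\hat{\mathbf A}-\mathbf A_0\|_\Sigma^2+\frac\lambda ng(\hat\theta).$$

The error $\delta_R$ places no restriction on the CP parameters.

**Theorem 3.** *Under Assumptions 1 and 2, there is a constant $C$, depending only on $S_{\min},S_{\max},\kappa,\sigma$, with the following property. Let $0<\eta\le1$, $u\ge1$ and $n\ge C(\omega+u)/\eta^2$. With probability at least $1-2e^{-u}$, every solution of (2) satisfies the following bounds.*

*(a) For any $g\ge0$,*

$$\mathcal E\le(1+\eta)\inf_\theta\Big\{\|\mathbf A(\theta)-\mathbf A_0\|_\Sigma^2+\frac\lambda ng(\theta)\Big\}+\frac{C(\omega+u)}{\eta n}.$$

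*(b) For a power penalty with $L\lambda\le n$,*

$$\mathcal E\le(1+\eta)\delta_R^2+\frac C\eta\Big\{\frac{\omega+u}n+(1+\|\mathbf A_0\|_F^2)\Big(\frac{L\lambda}n\Big)^{1/(1+\Lambda)}\Big\}.$$

*(c) For $g(\theta)=\log\log(e+\|\theta\|^2)$,*

$$\mathcal E\le(1+\eta)\delta_R^2+\frac C{\eta n}\Big\{(1+\lambda)\omega+u+\lambda\log\log(e+n\|\mathbf A_0\|_F^2)\Big\}.$$

For fixed $D$, part (a) implies (1) without the term $R^D$. This part combines known tools. Khavari and Rabusseau (2021) bounded VC dimensions of tensor models by parameter counting, and Zhang and Kileel (2023) obtained near-optimal covering numbers for CP rank.

Parts (b) and (c) eliminate $G$. In (c), take $\lambda=1/\log\log n$. Then, uniformly over $\|\mathbf A_0\|_F\le n$ and for each fixed $\eta$,

$$\|\hat{\mathbf A}-\mathbf A_0\|_\Sigma^2\le(1+\eta)\delta_R^2+O_p(\omega/n),$$

however degenerate $\mathbf A_0$ is. The iterated logarithm works because $\log\Lambda\le C_0\omega$. For a power penalty and bounded $\mathbf A_0$, part (b) gives the same rate with the far smaller choice $\lambda=n^{-\Lambda}/L$.

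### 3.4 Not every penalty keeps the rate

The next theorem shows that power penalties do need such extreme tuning. We write $U_n\asymp_pb_n$ when both $U_n/b_n$ and $b_n/U_n$ are $O_p(1)$.

**Theorem 4.** *Fix $\mathbf T$ and $K$ as in Theorem 1, and let $n\to\infty$ under Assumptions 1 and 2. Suppose that $\mathbf A_0$, which may depend on $n$, satisfies $\|\mathbf A_0-\mathbf T\|_F=o(n^{-1/2})$.*

*(a) Every estimator $\tilde\theta$ with $\|\mathbf A(\tilde\theta)-\mathbf A_0\|_F^2=O_p(1/n)$ satisfies $n^{K/2}/\mathcal M(\tilde\theta)=O_p(1)$.*

*(b) Fix a power penalty and put $K_*=aK/(2D)$. If $n^{-K_*}\le\lambda=o(n)$, then*

$$\|\hat{\mathbf A}-\mathbf A_0\|_F^2\asymp_p(\lambda/n)^{1/(1+K_*)}.$$

Since $\mathbf T\in\mathcal V_R$, the theorem covers correctly specified models with $\mathrm{rank}(\mathbf A_0)\le R$. For fixed $D$ and $a$, the best possible exponent in Theorem 3(b) is therefore $\exp\{-\Theta(R^2)\}$. At the same tuning $\lambda=1/\log\log n$, ridge has squared error $n^{-\exp\{-\Theta(R^2)\}}$ on these models, while the iterated logarithm penalty has squared error $O_p(1/n)$.

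Theorems 1 and 4 are worst-case statements, asymptotic for each fixed $R$. As in (1), the estimator is a global minimizer, and we make no claim about computing it.

## S.1 Proof details

In Sections S.1.1 and S.1.2, $t$ and $\varepsilon$ are sufficiently small. Constants in $O(\cdot)$ and $\asymp$ may depend on the construction, but not on $t$, $\varepsilon$ or $\theta$. The letter $C$ denotes an absolute constant there.

### S.1.1 Proof of Theorem 1

A *matrix system of width $\nu$* has unknown matrices with at most $\nu$ rows and columns. Each unknown is either *dense* (unrestricted) or *sparse* (zero outside a prescribed set of at most $\nu$ positions). Each equation equates two products of unknowns. The *length* of the system is the total number of factors.

An *arc of order $K\ge1$* assigns analytic values $X(t)$ to the unknowns so that, in each equation, the left side minus the right side is $t^K\{F+O(t)\}$. The constant matrix $F$ depends on the equation and may be zero.

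**Lemma S.1.** *Take a system of width $\nu$ and length $\ell$, with an arc of order $K$. For every $R\ge C\ell\nu$, there is a third-order tensor $\mathbf T\in\mathcal V_R$ with the following properties.*

*(i) $\mathcal M_R(\mathbf T,\varepsilon)=O(\varepsilon^{-K})$.*

*(ii) If $\|\mathbf A(\theta)-\mathbf T\|_F\le\varepsilon$, there are $\tau\ne0$ with $1/|\tau|=O(\mathcal M(\theta))$ and values $X'=X(0)+O(\varepsilon)$ having the prescribed zeros. At these values, the left side minus the right side of each equation is $\tau\{F+O(\varepsilon)\}$, after each monomial of each entry is multiplied by its own factor $1+O(\varepsilon)$.*

The lemma is proved in Section S.1.2. We now apply it.

**The system.** Selection matrices, all-ones vectors and zero matrices can be included as sparse unknowns that are constant along the arc. In (ii), their perturbations are absorbed into the factors $1+O(\varepsilon)$. We may therefore use submatrices, with rows and columns in any order. We may also use the entrywise product of row vectors $v,w$: it is $v\Delta$, where $\Delta$ is diagonal and $\mathbf 1^\top\Delta=w$.

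Fix $q\ge1$, and put $\nu=14q$, $k=2^q+3$ and $K=\nu k^q$. The main unknowns are:

- a diagonal matrix $\mathrm{diag}(s_1,\dots,s_\nu)$ and a row vector $(g_1,\dots,g_{q+1})$;
- dense matrices $G,Y$ indexed by $\{0,\dots,3q\}^2$;
- a dense matrix $X$ indexed by $\{0,\dots,q\}\times\{0,\dots,3q\}$.

The *level* of position $(i,j)$ is $j-i$. For $1\le l\le q$, write

$$x_{il}=X_{i,i+l}\quad(0\le i\le q),\qquad y_{il}=Y_{i+l,i+2l}\quad(0\le i<q).$$

Impose the equations

$$s_1=g_{q+1},\qquad s_{i+1}=s_1s_i\quad(1\le i<\nu),\qquad s_\nu=0,\tag{S.1}$$

$$G_{i+1,j+1}=G_{ij},\qquad G_{0l}=g_l,\qquad x_{0l}=g_l^2,\qquad g_{l+1}=x_{0l}x_{ql},\tag{S.2}$$

where $0\le i,j<3q$ and $1\le l\le q$ in (S.2). For $0\le i<q$ and $0\le j<3q$ with $i\equiv j\pmod2$, also impose

$$(GY)_{ij}=(XG)_{ij},\qquad(XG)_{i+1,j+1}=(XY)_{ij}.\tag{S.3}$$

Splitting by parity, (S.3) consists of four equalities of submatrices. At $j=i+2l$ it reads

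$$G_{i,i+l}\,y_{il}=x_{il}\,G_{i+l,i+2l}+\cdots,\qquad x_{i+1,l}\,G_{i+1+l,i+1+2l}=x_{il}y_{il}+\cdots.\tag{S.4}$$

In each omitted monomial, the two factors have distinct levels with sum $2l$. One of them thus has level greater than $l$.

Finally, we *mask* five sets of entries: those with $j-i>q$ in each of $G,X,Y$, those with $2i<j$ in $Y$, and those with $2i-j>q-1$ in $Y$. Each set has the form $\{a_i<b_j\}$, where $(a_i-7q,\,b_j-7q)$ is $(i+q,j)$, $(2i,j)$ or $(q-1-2i,-j)$. The maps $a,b$ are injective with values in $\{1,\dots,\nu-1\}$. To mask such a set in a matrix $U$, introduce a new dense unknown $U^*$ and the equation

$$\mathrm{diag}(s_{a_i})\,U=U^*\,\mathrm{diag}(s_{b_j}).\tag{S.5}$$

The unmasked entries of positive level are exactly the $x_{il}$, $y_{il}$ and $G_{i,i+l}$ with $l\le q$. The whole system has width $\nu$, and its length is bounded by an absolute constant.

**The arc.** Set all masked entries and all entries of nonpositive level in $G,X,Y$ to zero, and put $G_{i,i+l}=g_l$ for $l\le q$. The equations of (S.3) outside (S.4) then read $0=0$. With $w_l=k^{l-1}$, substitute

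$$g_l=t^{w_l}\bar g_l,\qquad x_{il}=t^{(2^i+1)w_l}\bar x_{il},\qquad y_{il}=t^{(2^i+1)w_l}\bar y_{il},\qquad\bar g_1=1.$$

In each equation of (S.4), the displayed monomials have the same order in $t$, which is at most $(2^q+2)w_l$. The omitted ones have order at least $kw_l$, which is larger. After dividing by the common powers of $t$, the remaining equations of (S.2) and (S.4) are polynomial. At $t=0$ they become

$$\bar x_{0l}=\bar g_l^2,\qquad\bar g_l\bar y_{il}=\bar x_{il}\bar g_l,\qquad\bar x_{i+1,l}\bar g_l=\bar x_{il}\bar y_{il},\qquad\bar g_{l+1}=\bar x_{0l}\bar x_{ql}.$$

Order the variables by $l$, and within each $l$ as $\bar x_{0l},\bar y_{0l},\bar x_{1l},\dots,\bar x_{ql},\bar g_{l+1}$. At the all-ones solution, the Jacobian is triangular and nonsingular. The implicit function theorem extends this solution analytically in $t$.

Put $s_i=g_{q+1}^i$. In (S.5), put $U^*_{ij}=s_1^{a_i-b_j}U_{ij}$ if $a_i\ge b_j$, and zero otherwise. All equations now hold except $s_\nu=0$, whose residual is $t^K\{1+O(t)\}$. This is an arc of order $K$, and its nonconstant unknowns vanish at $t=0$.

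**The bound on $\tau$.** Take values as in Lemma S.1(ii), and drop the primes. The nonconstant unknowns are $O(\varepsilon)$, and $|s_\nu|\asymp|\tau|$. Every other equation has residual $O(\varepsilon|\tau|)$.

If $|\tau|=O(|s_{i+1}|)$, the residual in (S.1) can be absorbed. This gives $|s_{i+1}|\asymp|s_1s_i|$, and hence $|\tau|=O(|s_i|)$. Write $\gamma_l=|g_l|$. Downward induction on $i$ yields

$$|s_i|\asymp\gamma_{q+1}^i,\qquad|\tau|\asymp\gamma_{q+1}^\nu.$$

By (S.5), every masked entry is then $O(\gamma_{q+1})$.

We next prove the following statement by downward induction on $l$:

$(H_l)$: $|\tau|=O(\gamma_l)$, and all entries of $G,X,Y$ of level at least $l$ are $O(\gamma_l)$.

We have just shown $(H_{q+1})$. Assume $(H_{l+1})$. The last two equations of (S.2) give

$$\gamma_{l+1}=O(\gamma_l^2|x_{ql}|)+O(\varepsilon\gamma_{l+1}).$$

Since $\gamma_{l+1}>0$, we obtain $\gamma_l>0$ and

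$$\rho:=\gamma_{l+1}/\gamma_l^2=O(|x_{ql}|)=O(\varepsilon).\tag{S.6}$$

In particular, $|\tau|=O(\gamma_l^2)$. So (S.2) gives $|G_{i,i+l}|\asymp\gamma_l$ and $|x_{0l}|=O(\gamma_l^2)$.

Put $\xi_i=|x_{il}|/\gamma_l$ and $\upsilon_i=|y_{il}|/\gamma_l$. The omitted monomials and residuals in (S.4) are $O(\gamma_{l+1})$. Dividing (S.4) by $\gamma_l^2$, we have

$$\xi_0=O(\gamma_l),\qquad\upsilon_i=O(\xi_i+\rho),\qquad\xi_{i+1}=O(\xi_i\upsilon_i+\rho).$$

As $\gamma_l,\rho\le1$, induction on $i$ shows that $\xi_i,\upsilon_i=O(\gamma_l^{2^i}+\rho)$. Together with the bound on masked entries, this proves $(H_l)$.

Substituting into (S.6) gives $\rho=O(\gamma_l^{2^q+1})+O(\gamma_l\rho)$. The last term can be absorbed, so $\gamma_{l+1}=O(\gamma_l^k)$. Since $\gamma_1=O(\varepsilon)$, we conclude that $|\tau|=O(\varepsilon^K)$. Lemma S.1 now gives $\mathcal M_R(\mathbf T,\varepsilon)\asymp\varepsilon^{-K}$. We may take $q=\lfloor R/C\rfloor$, so $K\ge2^{q^2}\ge\exp(cR^2)$.

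**The format.** Every unfolding of $\mathbf T\in\mathcal V_R$ has rank at most $R$. Hence $\mathbf T$ lies in a tensor product of three subspaces of dimension at most $R$. Projecting the factors orthogonally onto these subspaces increases neither $\mathcal M(\theta)$ nor the distance to $\mathbf T$. Thus $\mathcal M_R(\mathbf T,\cdot)$ does not depend on the ambient dimensions. To finish, append $D-3$ modes of dimension one, embed isometrically in the required format, and normalize. ∎

### S.1.2 Proof of Lemma S.1

We pass from matrix equations to linear dependencies, and then to a tensor.

A *template of order $K$* consists of an analytic $v\times m$ matrix $Z(t)$, a nonempty finite indexed family of column sets $J$, and analytic matrices $N_J(t)$ with $m$ rows, subject to three conditions:

- $Z(0)$ has rank $v$ and no zero column.
- $N_J(t)$ vanishes outside the rows $J$. The columns of $N_J(0)$ form a nonempty basis of the vectors in $\ker Z(0)$ supported on $J$.
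- $Z(t)N_J(t)=t^K\{F_J+O(t)\}$ for some constant $F_J$.

Its *size* is $m+\sum_J|J|$. An *$\varepsilon$-solution with scale $\tau\neq0$* consists of $Z'=Z(0)+O(\varepsilon)$ and $N_J'=N_J(0)+O(\varepsilon)$, the latter vanishing outside the rows $J$, such that

$$Z'N_J'=\tau\{F_J+O(\varepsilon)\}\quad\text{for all }J.$$

Lemma S.1 is the combination of Lemmas S.2 and S.4 below.

**Lemma S.2.** *A system and arc as in Lemma S.1 give a template of order $K$ and size at most $C\ell\nu$. Each $\varepsilon$-solution with scale $\tau$ yields values $X'$ as in Lemma S.1(ii).*

*Proof.* We build a directed graph whose arrows carry matrices. A *cell* is a pair of directed paths with common endpoints and no other common vertex.

Give each unknown an arrow $a\to b$ between two new vertices. Give each equation a cell on new vertices, with one dense arrow for each factor, so that the two paths carry the two products. If such an arrow $a'\to b'$ is an occurrence of the unknown $a\to b$, add sparse diagonal arrows $a\to a'$ and $b\to b'$ with value $I$. Declare the resulting square a cell as well.

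Assign to each vertex $a$ its own block $E_a$ of standard basis vectors of $\mathbb R^v$, of the appropriate dimension. The columns of $Z(t)$ are those of all the $E_a$ and of

$$\Gamma_e=E_a-E_bX_e(t)\qquad\text{for every arrow }e:a\to b.$$

For a dense arrow, take the set of all columns of $E_a,E_b,\Gamma_e$. For a sparse arrow, take one set for each column $j$. It contains column $j$ of $\Gamma_e$ and of $E_a$, and those columns of $E_b$ allowed in column $j$ of $X_e$. In both cases, the dependencies are given by $\Gamma_e-E_a+E_bX_e=0$.

For a cell, take the columns of all its $\Gamma_e$. Give successive arrows of one path the coefficients $I,\ X_{e_1},\ X_{e_2}X_{e_1},\dots$, and do the same with a minus sign on the other path. The sum telescopes to $E_b$ times the difference of the two products, where $b$ is the sink. Comparing coefficients at the other vertices shows that a dependency at $t=0$ is determined by its coefficient on $e_1$. So we have a template, and its size is at most $C\ell\nu$.

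Given an $\varepsilon$-solution, multiply $Z'$ on the left by a matrix $I+O(\varepsilon)$ to make every $E_a'=E_a$. The sets attached to an arrow then give

$$\Gamma_e'=(E_a-E_bX_e')H_e+O(\varepsilon|\tau|),$$

where $H_e=I+O(\varepsilon)$ and $X_e'=X_e(0)+O(\varepsilon)$ has the prescribed zeros.

Substitute this into the relation of a cell, and compare coefficients vertex by vertex from the source. The coefficient on the first arrow is $I+O(\varepsilon)$. It determines all the others through the telescoping rule, up to $O(\varepsilon|\tau|)$. At the sink, we find that the two products differ by $\tau\{F+O(\varepsilon)\}$.

For the squares $F=0$, so every occurrence of an unknown $X$ has entries $\{1+O(\varepsilon)\}X'_{ij}+O(\varepsilon|\tau|)$. Inserting these into the other cells proves the lemma. ∎

**Lemma S.3.** *Let $\rho\ge1$ and $h=\rho+21$. Let the entries of $H\in\mathbb R^{h\times h}$ and $U,V\in\mathbb R^{h\times\rho}$ be algebraically independent over $\mathbb Q$. Put*

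$$\bar{\mathbf B}=[\,I,\ H,\ U\,],\qquad\bar{\mathbf C}=[\,-(H+UV^\top)^\top,\ I,\ V\,].$$

*Then $\bar{\mathbf B}\bar{\mathbf C}^\top=0$, and any $h$ columns of either matrix are independent. If $\bar{\mathbf B}\,\mathrm{diag}(\alpha)\bar{\mathbf C}^\top$ has rank $k\le2$, then $\alpha$ differs from a constant vector in exactly $k$ coordinates.*

*Proof.* The identity is immediate. Each matrix consists of an identity block and algebraically independent entries, which gives the claim about columns.

Write $\alpha=(x,y,w)$ in blocks. Entry $(i,j)$ of the product is

$$(y_j-x_i)H_{ij}+\sum_l(w_l-x_i)U_{il}V_{jl}.$$

A matrix of rank at most two has a factorization with $4h$ entries. Every $H_{ij}$ with $x_i\ne y_j$ lies in the field generated over $\mathbb Q(U,V)$ by these entries and $\alpha$. That extension has transcendence degree at most $7h$. So there are at most $7h$ pairs with $x_i\ne y_j$.

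Some $i$ belongs to at most seven such pairs. Subtract $x_i\mathbf 1$ from $\alpha$, which leaves the product unchanged. Now $y$ has at most seven nonzero entries. Each nonzero entry of $x$ accounts for at least $h-7\ge h/2$ pairs, so there are at most fourteen of them. Thus $\alpha$ has at most $21+\rho=h$ nonzero entries, and their number equals the rank of the product. ∎

**Lemma S.4.** *Take a template of order $K$ and size $s$, and any $R\ge Cs$. There is a third-order tensor $\mathbf T\in\mathcal V_R$ with $\mathcal M_R(\mathbf T,\varepsilon)=O(\varepsilon^{-K})$. Moreover, every $\theta$ with $\|\mathbf A(\theta)-\mathbf T\|_F\le\varepsilon$ yields an $\varepsilon$-solution whose scale satisfies $1/|\tau|=O(\mathcal M(\theta))$.*

*Proof.* **Step 1: preparing the template.** We first make the columns $z_j$ pairwise nonparallel at $t=0$. Replace $z_j$ by the two columns $z_j+o_j$ and $o_j$, where $o_j$ is a new coordinate vector. Put both into every set that contained $j$, with opposite coefficients. A solution of the new template gives one of the old, by projection onto $\mathbb R^v$ along the perturbed $o_j$.

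Next we make every set *closed*, meaning that at $t=0$ its span contains no other column. Choose a linear form $\phi$ with all $\phi(z_j(0))\ne0$. For each $J$, add as columns a new coordinate vector $o_J$ and the vectors $z_{j,J}=z_j+\phi(z_j)o_J$, $j\in J$. Replace $J$ by the set $\{z_{j,J}:j\in J\}$, with the same coefficients, and by the triples $\{z_j,o_J,z_{j,J}\}$, with their exact dependencies.

The columns remain pairwise nonparallel, and all the new sets are closed. Given a solution, let $\Pi$ project onto the old coordinates along the perturbed $o_J$. The triples give

$$\Pi z_{j,J}'=\{1+O(\varepsilon)\}\Pi z_j'+O(\varepsilon|\tau|).$$

Substitution recovers a solution of the preceding template with the same scale.

These changes multiply the size by at most an absolute constant. Every set now spans a proper subspace. We may therefore append any number of generic constant columns and keep both properties. Finally, add the set $*$ of all columns, with $N_*(t)$ an analytic basis of $\ker Z(t)$.

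**Step 2: the tensor.** Let $Z_J$ consist of the columns in $J$. When multiplying by $Z_J$, we delete the rows of $N_J$ outside $J$. Put $\rho_J=\mathrm{rank}\,Z_J(0)$, and take $h_J,H,U,V$ from Lemma S.3 with $\rho=\rho_J$.

Introduce a set $J^\circ$ of $2h_J+\rho_J$ new indices, and put $I_J=J\cup J^\circ$. The total number of indices is $m+\sum_J(3\rho_J+42)$. This is at most $Cs$ before any generic columns are appended, and each such column increases it by one. So we can make it equal to $R$.

Choose a constant matrix $M_J$ such that $[M_J,N_J(0)]$ is invertible. Let $\Psi_J(t),\Theta_J(t)$ be the row blocks of $[M_J,N_J(t)]^{-1}$. Thus

$$M_J\Psi_J+N_J\Theta_J=I,\qquad\Psi_JN_J=0,\qquad\Theta_JN_J=I.$$

Consider the spaces

$$\mathbb V=\mathbb R^v\oplus\bigoplus_J\mathbb R^{h_J}\oplus\mathbb R^R,\qquad\mathbb W=\mathbb R^m\oplus\bigoplus_J\mathbb R^{h_J}.$$

Let $f_r$ and $e_j$ be the standard bases of the summands $\mathbb R^R$ and $\mathbb R^m$. Define matrices with columns indexed by $I_J$:

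$$\mathbf B_J=\begin{pmatrix}Z_J&0&-Z_JM_JV^\top&Z_JM_J\\0&I&H&U\end{pmatrix},\qquad \mathbf C_J=\begin{pmatrix}I&\Psi_J^\top U^\top&0&-\Psi_J^\top\\0&-(H+UV^\top)^\top&I&V\end{pmatrix}.$$

Their columns lie in $\mathbb R^v\oplus\mathbb R^{h_J}\subset\mathbb V$ and $\mathbb R^J\oplus\mathbb R^{h_J}\subset\mathbb W$, respectively.

Let $b_r(t)$ be column $r$ of $\mathbf B_J$ plus $t^Kf_r$, and let $c_r(t)$ be column $r$ of $\mathbf C_J$. For an original index $j\le m$, these are $z_j(t)+t^Kf_j$ and $e_j$, regardless of $J$. Put $P_r(t)=b_r(t)c_r(t)^\top$.

The upper left block of $\mathbf B_J\mathbf C_J^\top$ is $Z_JN_J\Theta_J$, and the other three blocks vanish. Hence

$$\sum_{r\in I_J}P_r(t)=t^K\{Q_J+O(t)\},\qquad Q_J=F_J\Theta_J(0)+\sum_{r\in I_J}f_rc_r(0)^\top.\tag{S.7}$$

From now on, omitting $t$ means $t=0$. In particular, $\sum_{r\in I_J}P_r=0$.

Pick one index $r_J\in J^\circ$ for each $J$. Let $\mathbf T$ have as its $R$ first-mode slices the $Q_J$ and the $P_r$ with $r$ not picked. Replacing these by $t^{-K}\sum_{r\in I_J}P_r(t)$ and $P_r(t)$ gives a rank-$R$ representation with error $O(t)$ and magnitude $O(t^{-K})$. This proves the first claim.

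**Step 3: the slice space.** Let $\mathcal L$ be the span of the slices, and let $\mathcal L_J=\mathrm{span}\{P_r:r\in I_J\}$. The column spaces of $\mathbf B_J$ and $\mathbf C_J$ are

$$\mathbb V_J=\mathrm{im}\,Z_J\oplus\mathbb R^{h_J},\qquad\mathbb W_J=\mathbb R^J\oplus\mathbb R^{h_J}.$$

Their dimensions sum to $|I_J|$. Put $\mathcal T_J=\mathbb V_J\otimes\mathbb W+\mathbb V\otimes\mathbb W_J$. We claim three facts.

1. $\dim\mathcal L=R$.
2. Every rank-one matrix in $\mathcal L$ is a multiple of some $P_r$, and $\mathcal L\cap(b_r\otimes\mathbb W+\mathbb V\otimes c_r)=\mathbb RP_r$.
3. $\mathcal L\cap\mathcal T_J=\mathcal L_J\oplus\mathbb RQ_J$.

Write an element of $\mathcal L$ as $E=\sum_r\alpha_rP_r+\sum_J\gamma_JQ_J$. In the columns $\mathbb R^{h_J}$, its blocks in the rows $\{f_r:r\in J^\circ\}$ and in the rows $\mathbb R^{h_J}$ are, respectively,

$$\gamma_J\bar{\mathbf C}^\top\qquad\text{and}\qquad\bar{\mathbf B}\,\mathrm{diag}(\alpha_{J^\circ})\bar{\mathbf C}^\top.\tag{S.8}$$

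For fact 1, suppose $E=0$ and all $\alpha_{r_J}=0$. By (S.8) and Lemma S.3, all $\gamma_J$ and $\alpha_{J^\circ}$ vanish. The remaining matrices $z_je_j^\top$ are independent.

For fact 2, suppose $\mathrm{rank}\,E\le2$. Then all $\gamma_J=0$. By Lemma S.3, after subtracting a constant from $\alpha$ on each $I_J$, at most two coefficients on each $J^\circ$ are nonzero. The vectors $c_r$ indexed by the support of $\alpha$ and any one further index are then independent. Also, the $b_r$ are pairwise nonparallel.

If $E$ has rank one, these two properties force the support to be a single index. If $E\in b_r\otimes\mathbb W+\mathbb V\otimes c_r$, pass to the quotients by $b_r$ and $c_r$. The same properties give $\alpha_{r'}=0$ for all $r'\ne r$.

For fact 3, the inclusion $\supset$ is clear, and the sum is direct by fact 1. If $E\in\mathcal T_J$, the blocks (S.8) vanish for every $J'\ne J$. So $\gamma_{J'}=0$, and we may take $\alpha=0$ on $(J')^\circ$. For an original index $j\notin J$, we then have $\alpha_jz_j=Ee_j\in\mathbb V_J$. Since $J$ is closed, $\alpha_j=0$.

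**Step 4: locating an arbitrary approximation.** Suppose $\mathbf A(\theta)=\sum_ra_r'\circ b_r'\circ c_r'$ is within $\varepsilon$ of $\mathbf T$. By fact 1, its slice space $\mathcal L'$ has dimension $R$, and

$$\mathrm{dist}(E,\mathcal L)=O(\varepsilon\|E\|)\qquad(E\in\mathcal L').\tag{S.9}$$

The span of the $R$ matrices $P_r'=b_r'c_r'^\top$ contains $\mathcal L'$, so they form a basis of $\mathcal L'$. By compactness and fact 2, each normalized $P_r'$ is, up to sign, within $o(1)$ of one of the normalized $P_r$.

At a normalized $P_r$, the tangent space to the manifold of unit rank-one matrices meets $\mathcal L$ only in zero, again by fact 2. So any two points $P,\tilde P$ of the manifold near it satisfy

$$\|P-\tilde P\|=O(\mathrm{dist}(P-\tilde P,\mathcal L)).$$

Taking $\tilde P=P_r/\|P_r\|$ and using (S.9) improves $o(1)$ to $O(\varepsilon)$. Taking both points in $\mathcal L'$ shows that they coincide. Each $P_r$ is therefore matched with exactly one term. After relabeling and rescaling,

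$$b_r'=b_r+O(\varepsilon),\qquad c_r'=c_r+O(\varepsilon).$$

**Step 5: one small combination for each set.** Fix a linear projection $\pi$ of $\mathbb V\otimes\mathbb W$ onto $\mathcal L_J$ with $\pi Q_J=0$. The $P_r$ with $r\in I_J\setminus\{r_J\}$ form a basis of $\mathcal L_J$, and $\sum_{r\in I_J}P_r'=O(\varepsilon)$. So there are $\alpha_r=1+O(\varepsilon)$ for which

$$E_J=\sum_{r\in I_J}\alpha_rP_r'$$

satisfies $\pi E_J=0$. The $P_r'$ are independent, so $E_J\ne0$.

We show that $\mathrm{dist}(E_J,\mathcal T_J)=O(\varepsilon\|E_J\|)$. Split the vectors $b_r'$ along $\mathbb V_J\oplus\mathbb V_J^\perp$, and the vectors $\alpha_rc_r'$ along $\mathbb W_J\oplus\mathbb W_J^\perp$. This writes

$$E_J=\begin{pmatrix}\mathbf B_1\\\mathbf B_2\end{pmatrix}(\mathbf C_1,\ \mathbf C_2),\qquad\mathbf B_2,\mathbf C_2=O(\varepsilon).$$

The distance in question is $\|\mathbf B_2\mathbf C_2\|$.

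At the unperturbed values, $\mathbf B_1$ is onto. By the dimension count in Step 3, $\mathbf C_1$ is then injective with image $\ker\mathbf B_1$. Let $S$ be a right inverse of the unperturbed $\mathbf B_1$. The matrix $[S,\mathbf C_1]$ has a bounded inverse, so

$$\mathbf C_2=S\Xi_1+\mathbf C_1\Xi_2,\qquad\Xi_1,\Xi_2=O(\varepsilon).$$

Multiplying by $\mathbf B_1$ gives $\Xi_1=O(\|E_J\|)$. Multiplying by $\mathbf B_2$ then gives $\mathbf B_2\mathbf C_2=O(\varepsilon\|E_J\|)$, as required.

Thus $E_J$ is within $O(\varepsilon\|E_J\|)$ of each of the fixed subspaces $\mathcal L$, $\mathcal T_J$ and $\ker\pi$, and hence of their intersection. By fact 3,

$$E_J=\tau_J\{Q_J+O(\varepsilon)\}\qquad\text{for some }\tau_J\ne0.\tag{S.10}$$

By fact 1, $E_J$ is a combination of the slices of $\mathbf A(\theta)$ with coefficient vector $\mu=O(|\tau_J|)$. Comparing coefficients of $P_r'$ gives $\langle a_r',\mu\rangle=\alpha_r$ for $r\in I_J$. Hence $1/|\tau_J|=O(\|a_r'\|)=O(\mathcal M(\theta))$.

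**Step 6: extracting a solution.** Let $\Pi$ project $\mathbb V$ onto $\mathbb R^v\oplus\mathbb R^R$ along the $b_r'$ from the second column blocks of all the $\mathbf B_J$. It is within $O(\varepsilon)$ of the coordinate projection. Write the two row blocks of $(\Pi b_j')_{j\le m}$ as $Z'=Z+O(\varepsilon)$ and $Z''=O(\varepsilon)$.

Regard the columns of $N_J$ as vectors in $\mathbb W$. They are orthogonal to the $c_r$ with $r\in J^\circ$, because $\Psi_JN_J=0$. The $c_r$ in the last two column blocks of $\mathbf C_J$ are independent. So there is a matrix $W_J=N_J+O(\varepsilon)$ whose columns are orthogonal to the corresponding $c_r'$.

Only indices in $J$ contribute to $\Pi E_JW_J$. Let $N_J'$ have rows $\alpha_jc_j'^\top W_J$ for $j\in J$, and zero rows elsewhere. Then $N_J'=N_J+O(\varepsilon)$, and (S.7) and (S.10) give

$$Z'N_J'=\tau_J\{F_J+O(\varepsilon)\},\qquad Z''N_J'=\tau_J\{N_J+O(\varepsilon)\}.\tag{S.11}$$

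In the second identity, we view $\mathbb R^m$ as a subspace of $\mathbb R^R$.

It remains to compare the scales. Write $N_J'=M_*\Xi_1+N_*'\Xi_2$. Since $\mathrm{im}\,N_J\subset\mathrm{im}\,N_*$, the matrix $\Xi_2$ is bounded and $N_*\Xi_2=N_J+O(\varepsilon)$. The matrix $Z'M_*$ has a bounded inverse, so applying $Z'$ gives $\Xi_1=O(|\tau_J|+|\tau_*|)$. Applying $Z''$ now gives

$$(\tau_J-\tau_*)N_J=O(\varepsilon)(|\tau_J|+|\tau_*|).$$

As $N_J\ne0$, we get $\tau_J=\tau_*\{1+O(\varepsilon)\}$. The first identity in (S.11) is therefore an $\varepsilon$-solution with scale $\tau_*$. ∎

### S.1.3 Proof of Theorem 2

We use Theorem 2 of Basu and Roy (2010) in the following form. Suppose an integer polynomial in $k$ variables has degree $d\ge2$, coefficients of bit size at most $b$, and a real zero. Then it has a real zero of norm at most $2^{bd^{Ck}}$, where $C$ is absolute.

By homogeneity, assume $\|\mathbf A\|_F=1$. Assume also $\varepsilon<1$, since otherwise $\theta=0$ works. As at the end of Section S.1.1, we may replace each $p_d$ by $\min(p_d,R)$.

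Put $m=R\sum_dp_d$, $N=\prod_dp_d\le2^m$ and $h=\lceil2\sqrt N/\varepsilon\rceil$. Round $h\mathbf A$ to an integer tensor $\mathbf B$ with $\|\mathbf B-h\mathbf A\|_F\le\sqrt N/2$. Because $\mathbf A\in\mathcal V_R$, the polynomial

$$\|h\mathbf A(\theta)-\mathbf B\|_F^2+z^2-N$$

has a real zero $(\theta,z)$. Every zero satisfies $\|\mathbf A(\theta)-\mathbf A\|_F\le3\sqrt N/(2h)\le\varepsilon$.

The polynomial has $m+1$ variables, degree $2D$, and bit size at most $C\{m+\log(2/\varepsilon)\}$. So some zero has $\log\|\theta\|\le D^{C_0m}\log(2/\varepsilon)$. ∎

### S.1.4 Proof of Theorem 3

For a set $\mathcal U$ of vectors, let $w(\mathcal U)=\mathbb E\sup_{x\in\mathcal U}\langle x,z\rangle$, where $z$ is standard Gaussian.

**Lemma S.5.** *Let $\Phi:\mathbb R^m\to\mathbb R^N$ be a polynomial map of degree at most $D$, and let $\mathcal U=\{\Phi(\theta)/\|\Phi(\theta)\|:\Phi(\theta)\ne0\}$. Then $w(\mathcal U\cup\{0\})\le C\sqrt{m\log D}$.*

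*Proof.* The sets $\{z:\langle\Phi(\theta),z\rangle\ge0\}$ are defined by one polynomial inequality of degree at most $D$ in $\theta$. Their VC dimension is therefore at most $V=2m\log_2(12D)$ (Anthony and Bartlett, 1999, Theorem 8.3). By Haussler (1995), under any probability measure, a subfamily whose pairwise symmetric differences have measure at least $\xi$ has at most $e(V+1)(2e/\xi)^V$ members.

Under the Gaussian measure, the symmetric difference of half-spaces with unit normals $x,x'$ has measure $\angle(x,x')/\pi\ge\|x-x'\|/\pi$. So the metric entropy of $\mathcal U$ at scale $\xi\le2$ is at most $CV\log(C/\xi)$. Dudley's entropy integral gives the claim. ∎

We also use two deviation bounds for a set $\mathcal U$ of unit vectors (Liaw et al., 2017, Theorems 1.4 and 4.1). Each holds with probability at least $1-e^{-u}$.

- If $W$ has $n$ independent isotropic rows of sub-Gaussian norm at most $\kappa$, then $\sup_{x\in\mathcal U}\big|\|Wx\|-\sqrt n\big|\le C\kappa^2\{w(\mathcal U\cup\{0\})+\sqrt u\}$.
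- Under Assumption 2, $\sup_{x\in\mathcal U}|\langle\zeta,x\rangle|\le C\sigma\{w(\mathcal U\cup\{0\})+\sqrt u\}$.

Put $r(\theta)^2=n^{-1}\sum_i\langle\mathbf A(\theta)-\mathbf A_0,\mathbf X_i\rangle^2$ and $\xi^2=(\omega+u)/n$. Apply the first bound and Lemma S.5 to $\Phi(\theta)=\Sigma^{1/2}\mathrm{vec}\{\mathbf A(\theta)-\mathbf A_0\}$. By the condition on $n$, for all $\theta$,

$$\big|r(\theta)^2-\|\mathbf A(\theta)-\mathbf A_0\|_\Sigma^2\big|\le\frac\eta{20}\|\mathbf A(\theta)-\mathbf A_0\|_\Sigma^2.\tag{S.12}$$

Conditionally on the design, apply the second bound and Lemma S.5 to $\Phi(\theta)=(\langle\mathbf A(\theta)-\mathbf A_0,\mathbf X_i\rangle)_{i\le n}$. Comparing the objective in (2) at $\hat\theta$ and at any $\theta$ gives

$$r(\hat\theta)^2+\frac\lambda ng(\hat\theta)\le r(\theta)^2+\frac\lambda ng(\theta)+C\xi\{r(\hat\theta)+r(\theta)\}.$$

Now use $C\xi r\le\eta r^2/20+5C^2\xi^2/\eta$, then (S.12) and $g\ge0$. Since $\{(20+\eta)/(20-\eta)\}^2\le1+\eta$, part (a) follows.

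For (b) and (c), let $\bar{\mathbf A}\in\mathcal V_R$ attain $\delta_R$. Since $0\in\mathcal V_R$, we have $B:=\|\bar{\mathbf A}\|_F\le C\|\mathbf A_0\|_F$. Let $\theta_\varepsilon$ be given by Theorem 2 for $\bar{\mathbf A}$. Part (a) with $\eta/3$ and the triangle inequality give

$$\mathcal E\le(1+\eta)\delta_R^2+\frac C\eta\Big\{\xi^2+\varepsilon^2B^2+\frac\lambda ng(\theta_\varepsilon)\Big\}.$$

For (b), take $\varepsilon=2(L\lambda/n)^{1/(2+2\Lambda)}\le2$, and use $g(\theta_\varepsilon)\le L(1+B^2)(2/\varepsilon)^{2\Lambda}$.

For (c), take $\varepsilon=2(1+nB^2)^{-1/2}$. Then $\varepsilon^2B^2\le4/n$ and $\|\theta_\varepsilon\|^2\le(1+nB^2)^{\Lambda+1}$. Hence

$$g(\theta_\varepsilon)\le\log(\Lambda+2)+\log\log(e+nB^2)\le C\omega+\log\log(e+n\|\mathbf A_0\|_F^2).\qquad∎$$

### S.1.5 Proof of Theorem 4

By Theorem 1, there is $c_1>0$ such that

$$\mathcal M(\theta)\ge c_1\|\mathbf A(\theta)-\mathbf T\|_F^{-K}\tag{S.13}$$

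whenever $\mathbf A(\theta)$ is sufficiently close to $\mathbf T$. In (a), we have $\|\mathbf A(\tilde\theta)-\mathbf T\|_F=O_p(n^{-1/2})$, so (S.13) gives the claim.

For (b), put $b_n=(\lambda/n)^{1/(1+K_*)}$, so that $1/n\le b_n\to0$. Theorem 1, followed by rescaling the factors to equal norms, gives $\theta_n$ with

$$\|\mathbf A(\theta_n)-\mathbf T\|_F^2\le b_n,\qquad g(\theta_n)=O(b_n^{-K_*}).$$

Theorem 3(a) then gives $\mathcal E=O_p(b_n)$. This proves the upper bound, and also shows that $g(\hat\theta)=O_p(b_n^{-K_*})$.

Since $g(\hat\theta)\ge\mathcal M(\hat\theta)^{a/D}$ and $\hat{\mathbf A}\to\mathbf T$ in probability, (S.13) yields $b_n/\|\hat{\mathbf A}-\mathbf T\|_F^2=O_p(1)$. Finally, $\|\mathbf A_0-\mathbf T\|_F^2=o(b_n)$, so $\mathbf T$ may be replaced by $\mathbf A_0$. ∎
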